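# How many cells does a causal gene network need? A sharp threshold for confounder-robust inference in Perturb-seq

Claude

*Autonomous unpublished manuscript*

## Abstract

In Perturb-seq each guide is an instrument for its target, so the direct effects in a linear gene network are identified despite unmeasured confounding. We determine how many cells are needed to estimate such an effect when the network is not assumed to be sparse. The answer depends on one number, $\kappa=\sum_a 1/F_a$, where $F_a$ is the squared signal-to-noise ratio of the knockdown of gene $a$. Over directed acyclic graphs (DAGs) on $p$ genes, the parametric rate is attainable if and only if $\kappa<1$, even when every $F_a$ diverges. Below this threshold the local minimax variance exceeds its classical value by exactly the factor $1/(1-\kappa)$. Above it, in balanced designs, the factor is $\kappa^{(1+o(1))\log p/\log\log p}$. If the causal order is known, the threshold disappears and the factor is $e^\kappa$. Consistency alone requires $p^{2-o(1)}$ cells. Two-stage least squares has the parametric rate up to the threshold under confounding of any strength. When no confounder dominates, it attains the bound, and we give its correct standard error.

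## 1 Introduction

A pooled CRISPR screen with a single-cell readout measures how each gene responds when another is knocked down (Replogle et al., 2022). These responses are total effects. A regulatory network consists of direct effects, and obtaining one of them means subtracting the contributions of all paths through the other genes.

At the population level this step is well understood. With an intervention on every node, a linear network is identified in the presence of hidden confounders (Hyttinen et al., 2012). Chen et al. (2024) use interventions as instruments, and Brown et al. (2025) compute a sparse inverse of the total-effect matrix. The ARGEN method of Park and Li (2026) handles counts and needs no faithfulness assumption. It estimates ancestors, fits a two-stage regression and reports a Wald test for each edge. More recently, Zhang and Li (2026) obtained finite-sample error bounds that depend on $\ell_1$ norms of the coefficients, and Chen et al. (2026) gave recovery guarantees based on recorded proxies. These results give sufficient conditions. They do not say how large a screen must be, or which procedure is efficient.

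Related questions arise elsewhere. Classical many-instrument theory keeps the number of endogenous regressors fixed (Bekker, 1994; Mikusheva and Sun, 2022), and Gold et al. (2020) let it grow under sparsity. In dense regression with an unknown design covariance, estimation is known to deteriorate once the dimension exceeds the sample size (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Lu, 2026). A gene network has an additional constraint: its coefficient matrix is triangular in an unknown order.

In this paper we find the exact threshold for estimating an edge under that constraint, the efficiency bound below the threshold, and the minimax rate above it. We also find the exact value of knowing the order. The lower bounds come from weak cascades whose layers are hidden among the genes. The main tool is an inequality that tracks, with the sharp constant, how much information passes from one hidden layer to the next. All proofs are in the Supplementary Material.

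## 2 A statistical framework for large perturbation screens

### 2.1 Motivation: many genes and few cells per guide

The K562 screen analyzed by Park and Li (2026) has 1,869 perturbed genes, with between 5 and 1,996 cells for each. They support their normal approximation by noting that the total number of cells $N$ is much larger than $p$, and they explore the required ratio by simulation. This raises three questions.

(a) How must $N$ grow with $p$ for an edge to be estimable at the usual rate?

(b) Can a preliminary search for ancestors do as well as knowing the causal order?

(c) Which estimator and standard error are valid when $p$ is comparable to the number of cells per guide?

Section 3 answers (a) and (b), and Section 4 answers (c).

### 2.2 The structural equation model

Group $0$ contains $n_0$ control cells. Group $a\in[p]=\{1,\dots,p\}$ contains $n_a$ cells in which gene $a$ is perturbed. The log-expression vector $Z\in\mathbb R^p$ of a cell in group $a$ satisfies

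$$Z=\theta_0+\Theta Z+\tau_ae_a+\xi, \tag{1}$$

where $\tau_a\ne0$ and the shift is absent for controls. The matrix $\Theta=(\theta_{ba})$ of direct effects has zero diagonal, and $T=(I-\Theta)^{-1}$ is the matrix of total effects. The errors $\xi$ are independent and identically distributed across cells, with mean zero and covariance $\Sigma$. They include the unmeasured confounders, so $\Sigma$ need not be diagonal. This is the expression model of Park and Li without observed covariates. We treat $Z$ as observed and return to counts in Remark 2.

Write $\sigma_a^2=\Sigma_{aa}>0$, and let $\Omega=T\Sigma T^\top$ be the covariance of $Z$ within a group. Define

$$F_a=\frac{n_a\tau_a^2}{\sigma_a^2}.$$

Our results depend on $\sum_a1/F_a$, whose limit we call $\kappa$. The target is one coefficient $\theta_{jk}$ with $j\neq k$. All limits are taken as $p\to\infty$.

## 3 Statistical Limits for the Causal Network

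We state the minimax results for a small class, so that the lower bounds apply to every class containing it. Fix $\Omega=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)$. For $\rho>0$, let $\mathcal D(\rho)$ consist of the models (1) in which

$$\Theta\text{ is acyclic},\qquad \|T-I\|_F\le\rho,\qquad \theta_0=0,\qquad \xi\sim N\big(0,(I-\Theta)\Omega(I-\Theta)^\top\big).$$

Only $\Theta$ is unknown. Take $k=1$ and $j=p$. Let $\mathcal D^{\rm ord}(\rho)$ be the subclass in which $\Theta$ is lower triangular, so that the causal order is known and any other gene may be a mediator. Put $c_a=\omega_a^2/(n_a\tau_a^2)$ and $\kappa_p=\sum_ac_a$.

**Assumption 1 (Regular design).** The numbers $n_a/p$, $|\tau_a|$ and $\omega_a$, for $a\in[p]$, are bounded above and away from zero, and $\kappa_p\to\kappa$.

Under this assumption every $F_a$ is of order $p$, so no guide is individually weak. Also $\sum_a1/F_a=\kappa_p+O(1/p)$ throughout $\mathcal D(\rho)$, because $\sigma_a^2=\omega_a^2+\sum_b\theta_{ab}^2\omega_b^2$ and $\|\Theta\|_F$ is bounded by (S2) below.

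If there were no mediators to remove, $\theta_{jk}$ could be estimated with variance $v_0=\omega_j^2/(n_k\tau_k^2)$. We measure risk in this unit:

$$\mathcal R_p(\rho)=\inf_{\tilde\theta}\ \sup_{\mathcal D(\rho)}\ \mathbb E(\tilde\theta-\theta_{jk})^2/v_0 .$$

Define $\mathcal R_p^{\rm ord}(\rho)$ in the same way. We write $\mathcal R\simeq V$ if

$$V\le\liminf_p\mathcal R_p(\rho)\le\limsup_p\mathcal R_p(\rho)<\infty\quad\text{for every }\rho>0,$$

and the upper limit tends to $V$ as $\rho\downarrow0$.

**Theorem 1 (Sharp threshold and the value of the causal order).** *Suppose that Assumption 1 holds.*

*(a) If $\kappa<1$, then $\mathcal R\simeq1/(1-\kappa)$.*

*(b) If $\kappa\ge1$, then $\mathcal R_p(\rho)\to\infty$ for every $\rho>0$.*

*(c) For every $\kappa$, $\mathcal R^{\rm ord}\simeq e^\kappa$.*

The two constants have a common explanation. Each sequence of genes that could be a mediating path adds the product of their $c_a$ to the normalized variance. Sequences of length $i$ contribute $\kappa^i$ when the order is unknown and $\kappa^i/i!$ when it is known. Since (a) and (b) cover all estimators, no ancestor search can reproduce the known-order risk.

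Call a design *balanced* if $n_a=n$, $\tau_a=\tau$ and $\omega_a=\omega$ for all $a\in[p]$, with $\tau$ and $\omega$ fixed.

**Theorem 2 (Beyond the threshold).** *Consider a balanced design and any $\rho>0$.*

*(a) If $\kappa_p\to\kappa\in(1,\infty)$, then*
$$\mathcal R_p(\rho)=\kappa^{(1+o(1))\log p/\log\log p}.$$

*(b) Let $n=n(p)$ be arbitrary. A uniformly consistent estimator of $\theta_{jk}$ over $\mathcal D(\rho)$ exists if and only if $\liminf\log n/\log p\ge1$. If $n\le p^{1-\alpha}$ for a fixed $\alpha>0$, there is a constant $\theta_*>0$ such that, for every test of $\theta_{jk}=0$ against $|\theta_{jk}|\ge\theta_*$, the two worst-case error probabilities sum to at least $1-o(1)$.*

The loss in (a) exceeds every power of $\log p$ but is smaller than every power of $p$. The upper bound relies on acyclicity, which makes paths longer than about $\log p/\log\log p$ negligible in this class.

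**Remark 1 (The difficult networks).** In the networks used for Theorem 1, an arbitrarily small fraction of the genes take part, and every direct effect is $O(p^{-1/2})$. Such diffuse regulation is excluded by bounded $\ell_1$ norms or by a minimum edge strength. The theorem shows that when $\kappa\geq1$, a guarantee at the parametric rate must rest on some assumption that excludes it.

**Remark 2 (Counts).** Every positive definite $\Sigma$ arises from independent gene-level noise and at most $p$ Gaussian confounders. Poisson or negative binomial counts are generated from $Z$ by a mechanism that does not involve $\Theta$. Hence all lower bounds in Theorems 1 and 2 also hold in the count model of Park and Li, with an unrestricted number of confounders.

## 4 Edge Estimation Based on Perturb-seq Data

### 4.1 Estimation by summing over paths

In $\mathcal D(\rho)$, let $\hat T_{ba}$ be the sample mean of $Z_b/\tau_a$ in group $a$. Define

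$$\hat\theta^{(L)}=\sum_{\ell=1}^L(-1)^{\ell-1}\sum_{k=a_0,a_1,\dots,a_\ell=j}\ \prod_{i=1}^{\ell}\hat T_{a_ia_{i-1}}. \tag{2}$$

The inner sum is over sequences of distinct genes, or over increasing sequences when the order is known. This estimator gives all the upper bounds in Section 3. Sums over self-avoiding paths have been used for other problems, for example by Hopkins and Steurer (2017).

### 4.2 Two-stage least squares and its standard error

Below the threshold, one matrix inversion suffices. We return to the general model (1), with all parameters unknown. The network may now be dense or cyclic.

Let $M$ be the $(p+1)\times(p+1)$ matrix, indexed from $0$, whose column $a$ is the mean of $\sqrt{n_a}\,(1,Z^\top)^\top$ in group $a$. Let $\hat M$ be its sample version, and set

$$\hat\theta_{jk}=-(\hat M^{-1})_{jk}\big/(\hat M^{-1})_{jj}.$$

This is two-stage least squares for gene $j$ on all other genes. It uses the cells outside group $j$, with the guide indicators as instruments. Define

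$$C=M^{-1}\operatorname{diag}(0,\Omega)M^{-\top},\quad z=M^{-1}e_j,\quad y=M^{-1}(e_k+\theta_{jk}e_j),\quad v=C_{jj}|y|^2/z_j^2 . \tag{3}$$

Here $v$ is the classical asymptotic variance for fixed $p$. Direct inversion gives $C_{aa}=1/F_a$ for $a\ge1$. The controls add one further term to $\operatorname{tr}C$, namely $C_{00}=\operatorname{Var}(\sum_a\xi_a/\tau_a)/n_0$.

Estimate $\Omega$ by the sample covariance of a held-out set of control cells whose size tends to infinity. Let $\hat C$ and $\hat v$ be the plug-in versions of (3).

**Assumption 2 (Moments and relevance).** We have $\min_an_a\to\infty$ and $\sigma_j|z|\to0$. For some constant $K_4\geq 3$, $\mathbb E(x^\top\xi)^4\le K_4(x^\top\Sigma x)^2$ for all $x$.

The condition on $z$ says that guide $j$ is strong. For example, if $\Theta=0$, then $\sigma_j^2|z|^2=(1+n_j/n_0)/F_j$.

**Theorem 3 (Inference up to the threshold).** *Consider any sequence of models (1) satisfying Assumption 2.*

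*(a) If $\limsup\operatorname{tr}C<1$, then $\hat\theta_{jk}-\theta_{jk}=O_P(\sqrt v)$, whatever the correlations in $\Sigma$.*

*(b) If $\operatorname{tr}C\to\kappa<1$ and $\operatorname{tr}C^2\to0$, then*

$$\frac{\hat\theta_{jk}-\theta_{jk}}{\sqrt v}\xrightarrow{d}N\Big(0,\frac1{1-\kappa}\Big),\qquad \frac{\hat v}{v}\xrightarrow{P}\frac1{(1-\kappa)^2},\qquad \frac{\hat\theta_{jk}-\theta_{jk}}{\sqrt{\hat v/(1+\operatorname{tr}\hat C)}}\xrightarrow{d}N(0,1).$$

In a regular design with $C_{00}\to0$, the condition $\operatorname{tr}C^2\to0$ holds whenever $\|\Sigma\|_{\rm op}=o(p)$. On $\mathcal D(\rho)$, with a fixed fraction of cells used as controls, $v/v_0=1+O(\rho^2)+o(1)$. The limiting variance therefore matches Theorem 1(a), although the estimator ignores acyclicity. The conventional variance estimate $\hat v$ is too large by the factor $1/(1-\kappa)$, and the last limit corrects it.

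For independent, identically distributed matrix entries, Gaussian limits of this type are known from the study of outliers to the circular law (Tao, 2013; Bordenave and Capitaine, 2016). Our proof allows the dependence created by confounding and also yields the studentization.

### 4.3 The required number of cells

Let $N=\sum_{a\ge1}n_a$. By the Cauchy–Schwarz inequality,

$$\sum_a\frac1{F_a}\ge\frac{N_*}{N},\qquad N_*=\Big(\sum_{a=1}^p\frac{\sigma_a}{|\tau_a|}\Big)^2,$$

with equality when $n_a\propto\sigma_a/|\tau_a|$. Thus $N_*$ is the critical size of a screen. Under this allocation the efficient variance is proportional to $1/(N-N_*)$. For illustration, if $\sigma_a=|\tau_a|$, then $N_*$ is 1,600 cells for 40 genes, 160,000 for 400 genes, and about 3.5 million for 1,869 genes.

## 5 Discussion

Under unrestricted confounding, the sample size needed for a direct effect is quadratic in the number of genes. Checking each knockdown separately does not establish that a screen is large enough. For instance, requiring $F_a\ge25$ for 400 genes guarantees only $\sum_a1/F_a\le16$. External knowledge of the causal order, perhaps from time courses, removes the threshold.

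Three limitations remain. First, the upper bounds assume observed log expression. Additive measurement error with a common distribution can be absorbed into $\xi$, but we have not determined the exact threshold for counts, where sampling noise depends on the mean. Second, the upper bounds in Section 3 concern $\mathcal D(\rho)$, in which the nuisance parameters are known. Only Theorem 3 covers unrestricted networks. Third, when a few confounders dominate the total variance, we obtain the rate but not the limiting distribution.

## Supplementary Material

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### S1 Standardization and the upper bounds

Put $d_a=1/(\sqrt{n_a}\tau_a)$ and $A_{ba}=d_b(T-I)_{ba}/d_a$. In $\mathcal D(\rho)$ a cell in group $a$ has law $N(\tau_aTe_a,\Omega)$. The group means are therefore sufficient, and they are equivalent to

$$X_{ba}=A_{ba}/\sqrt{c_b}+G_{ba}, \tag{S1}$$

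where the $G_{ba}$ are independent standard normals. The target becomes

$$\psi=d_j\theta_{jk}/d_k=\sum_{\ell\ge1}(-1)^{\ell-1}(A^\ell)_{jk},$$

and the normalized loss is $(\tilde\psi-\psi)^2/c_j$. The matrix $A$ is acyclic exactly when $\Theta$ is. In regular designs $\|A\|_F$ and $\|T-I\|_F$ agree up to constant factors, and in balanced designs $A=T-I$.

Let $\mathcal A=[p]\setminus\{j,k\}$ be the set of mediators. When the order is unknown, let $a\prec b$ mean $a\ne b$, and put $w_i=\kappa_p^i$. When it is known, let $a\prec b$ mean $a<b$, and put $w_i=\kappa_p^i/i!$. In both cases

$$\sum_{a_1\prec\dots\prec a_i}c_{a_1}\cdots c_{a_i}\le w_i.$$

Under Assumption 1 and for fixed $i$, the sum over distinct mediators is $w_i+o(1)$.

**Bias.** We use a classical bound for nilpotent matrices (see Gil', 2003):

$$\|A^\ell\|_F\le\|A\|_F^\ell/\sqrt{\ell!}. \tag{S2}$$

To verify it, order the genes so that $A$ is strictly lower triangular, and let $\alpha_b$ be the squared norm of row $b$. The squared norm of row $b$ of $A^\ell$ is at most $\alpha_b$ times the total squared norm of the earlier rows of $A^{\ell-1}$. Induction gives $\|A^\ell\|_F^2\le\sum_{b_1<\dots<b_\ell}\alpha_{b_1}\cdots\alpha_{b_\ell}$, which implies (S2).

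After rescaling, (2) becomes the same path sum $\hat\psi_L$ in the entries $A_{ba}+\sqrt{c_b}G_{ba}$. Every walk in a DAG has distinct vertices, so $\hat\psi_L$ is unbiased for the first $L$ terms of $\psi$. By (S2), its squared bias is at most $\exp\{-(1+o(1))L\log L\}$ as $L\to\infty$, uniformly over the class.

**Variance.** Let $B=\sum_{\ell\ge1}|A|^\ell$, with absolute values taken entrywise, and put $\nu=\|B\|_F$. By (S2), $\nu$ is bounded, and $\nu=O(\rho)$ as $\rho\to0$.

Expand $\hat\psi_L$ in the orthonormal products $\prod_{e\in\mathcal E}G_e$, indexed by edge sets $\mathcal E$. A nonempty set that occurs has $r\le L$ edges, forming $g$ vertex-disjoint directed segments. Fix the order in which a path visits these segments. The total absolute weight of the remaining edges is at most a product of:

- an entry of $I+B$ leading from $k$ to the first segment;
- an entry of $B$ for each of the $g-1$ gaps;
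- an entry of $I+B$ leading from the last segment to $j$.

Apply Cauchy–Schwarz over the $g!$ orders, and then sum over the vertices. Write $\bar c=\max_ac_a$. The initial connection contributes at most $1+\nu^2$, each gap at most $\bar c\nu^2$, and the final connection at most $c_j+\bar c\nu^2$. The interior vertices of a segment with $i+1$ edges contribute at most $w_i$. There are $\binom{r-1}{g-1}$ choices of segment lengths, and $g!\binom{r-1}{g-1}\le gL^{g-1}$. Separating $g=1$ from $g\geq2$, we obtain, whenever $L\bar c\nu^2\le1/2$,

$$\operatorname{Var}\hat\psi_L\le(1+\nu^2)(c_j+\bar c\nu^2)\Big\{\sum_{i<L}w_i+O\big(L^2\bar c\nu^2\max(1,\kappa_p)^L\big)\Big\}. \tag{S3}$$

Under Assumption 1, take $L=\lceil(1+\eta)\log p/\log\log p\rceil$ with $\eta>0$. The squared bias is $o(c_j)$, and the remainder in (S3) is $p^{-1+o(1)}$. This proves the upper bounds in Theorem 1(a) and (c). Letting $\eta\downarrow0$ proves the upper bound in Theorem 2(a).

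In a balanced design with $n\ge p^{1-o(1)}$, the bound (S3) tends to zero for each fixed $L$. Letting $L$ grow slowly proves the sufficiency in Theorem 2(b). ∎

### S2 An inequality for hidden layers

Give the mediators independent labels $u(a)\in\{0,\pm e_1,\dots,\pm e_L\}\subset\mathbb R^L$. Each nonzero value has probability $\varepsilon/2$, where $L\varepsilon\le1/2$. The label $\pm e_i$ places the gene in layer $i$ with the given sign. Put $K=1/(1-L\varepsilon)$.

Suppose that the data $X$ consist of the labels in a fixed set $\mathcal J\subset\mathcal A$, together with finitely many observations having independent standard normal errors. Each observation is attached to a pair of genes. Its mean depends only on the labels of the mediators in that pair, and vanishes if one of those labels is zero.

Let $u,u'$ be independent draws from the posterior given $X$. For a real function $f$ on labels and a set $P\subset\mathcal A$, write $f_a=f(u(a))$, $f'_a=f(u'(a))$ and $S_f=\sum_{a\in P}f_af'_a$. Then

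$$\|S_f\|_2^2=\sum_{a,b\in P}\mathbb E\big(\mathbb E[f_af_b\mid X]\big)^2. \tag{S4}$$

Hence $\|S_f\|_2$ does not increase when $P$ shrinks or data are removed. For another function $g$ and weights $t_a\in[0,1]$, the same expansion and Cauchy–Schwarz give

$$\Big\|\sum_{a\in P}t_af_ag'_a\Big\|_2^2\le\|S_f\|_2\|S_g\|_2. \tag{S5}$$

For $a\notin\mathcal J$, let $X^a$ be the observations attached to $a$, with mean vector $\mu_a(u)$, and let $X^{-a}$ be the remaining data. Define

$$\Gamma_a=\mathbb E_{u(a),u'(a)}\big[f_af'_a\exp\{\mu_a(u)^\top\mu_a(u')\}\big].$$

In this definition $u(a)$ and $u'(a)$ are averaged independently over the prior. The other labels are two independent posterior draws given $X^{-a}$.

**Lemma S1.** *We have*
$$\|S_f\|_2\le K\sum_{a\in P\setminus\mathcal J}\|\Gamma_a\|_2+\big\{(|\mathcal J|+1)\,p\,\mathbb Ef^4\big\}^{1/2}.$$

The argument follows the cavity method (Talagrand, 2011). Leaving most genes outside all layers is what keeps the constant $K$ close to one.

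*Proof.* Fix $a\notin\mathcal J$ and $b\ne a$. Let $\langle\cdot\rangle$ denote posterior expectation given $X^{-a}$. Under this posterior, $u(a)$ has its prior law and is independent of the other labels. With $\Lambda=\exp(\mu_a^\top X^a-|\mu_a|^2/2)$, Bayes' rule gives

$$\mathbb E[f_af_b\mid X]=\langle f_af_b\Lambda\rangle/\langle\Lambda\rangle .$$

Given $X^{-a}$, the vector $X^a$ has density $\langle\Lambda\rangle$ with respect to the standard normal law. Moreover $\langle\Lambda\rangle\ge1/K$, since $\Lambda=1$ when $u(a)=0$. Let $\mathbb E_0$ denote expectation with $X^a$ replaced by independent standard normals. Then

$$\mathbb E\big(\mathbb E[f_af_b\mid X]\big)^2=\mathbb E_0\frac{\langle f_af_b\Lambda\rangle^2}{\langle\Lambda\rangle}\le K\,\mathbb E_0\langle f_af_b\Lambda\rangle^2=K\,\mathbb E[f_bf_b'\Gamma_a].$$

By Cauchy–Schwarz and the monotonicity noted above, the sum over $b\in P\setminus\{a\}$ is at most $K\|S_f\|_2\|\Gamma_a\|_2$. At most $(|\mathcal J|+1)p$ terms of (S4) remain, each bounded by $\mathbb Ef^4$. Finally, $x^2\le sx+t$ with $s,t\geq0$ implies $x\le s+\sqrt t$. ∎

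### S3 Proof of the lower bounds in Theorem 1

Fix $L$, $\varepsilon$, a small $\delta>0$ and a large $s_0$. The constant $C_1$ may change from line to line and depends only on $L$ and the design bounds. Let $V_L=\lim_p\sum_{i=0}^Lw_i$.

**Step 1: the prior.** For $\beta\in[-1,1]^L$, put $f_\beta(u)=\sum_i\beta_i(\delta\varepsilon)^{-i}u_i$. Let $\beta^*_i=(-1)^i$. Independently of the labels, draw $s$ from the density $s_0^{-1}\cos^2\{\pi s/(2s_0)\}$ on $[-s_0,s_0]$. For $a,b\in\mathcal A$, set

$$A_{bk}=\delta\sqrt p\,c_b\,u_1(b),\qquad A_{ba}=\delta c_b\mathbf 1\{a\prec b\}\sum_{i<L}u_{i+1}(b)u_i(a),$$

$$A_{ja}=s\sqrt{c_j/p}\;f_{\beta^*}(u(a)),\qquad A_{jk}=s\sqrt{c_j}.$$

All other entries are zero. This matrix is acyclic, and it is lower triangular in the ordered case. Since $\|A\|_F\le C_1\delta+o(1)$, the model belongs to the required class when $\delta$ is small and $p$ is large.

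Summing over paths gives

$$\frac{\psi}{\sqrt{c_j}}=s\Big\{1+\sum_{i=1}^L\varepsilon^{-i}\sum_{a_1\prec\dots\prec a_i}\prod_{l=1}^ic_{a_l}u_l(a_l)^2\Big\}.$$

The mean of the expression in braces tends to $V_L$. Changing one label changes it by $O(1/p)$, so its variance tends to zero by the Efron–Stein inequality. Hence

$$\|\psi/\sqrt{c_j}-V_Ls\|_2\to0. \tag{S6}$$

**Step 2: reduction to a normal location problem.** Let $X_0$ be the data (S1) without row $j$. It is independent of $s$. We reveal a few labels, using the pinning argument of Montanari (2008). For any mediators $b,a_1,a_2,\dots$, the chain rule for mutual information gives

$$\sum_{0\le r<\sqrt p}I\big(u(a_{r+1});u(b)\mid X_0,u(a_1),\dots,u(a_r)\big)\le\log(2L+1).$$

Average over independent uniform choices of these mediators. There is then a deterministic set $\mathcal J$, with $|\mathcal J|\le\sqrt p$, for which the average over $a,b$ of $I(u(a);u(b)\mid X)$ tends to zero, where $X=(X_0,u(\mathcal J))$. Revealing these labels can only lower the Bayes risk.

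Let $g$ be the vector with entries $f_{\beta^*}(u(a))/\sqrt p$, and put $\bar g=\mathbb E[g\mid X]$. The norm $|g|$ is bounded. By Pinsker's inequality, $\mathbb E\|\operatorname{Cov}(g\mid X)\|_F^2\to0$.

The informative part of row $j$ is $s(1,g)$ plus standard normal noise. Given $(X,s)$, its $\chi^2$ divergence from $N(s(1,\bar g),I)$ equals

$$\mathbb E\big[\exp\{s^2(g-\bar g)^\top(g'-\bar g)\}\mid X,s\big]-1,$$

where $g'$ is a second posterior draw. The exponent is bounded, and its second moment is at most $s_0^4\,\mathbb E\|\operatorname{Cov}(g\mid X)\|_F^2$. We may therefore replace row $j$ by this normal vector at a cost of $o(1)$ in total variation.

Estimators of $s$ can be restricted to $[-s_0,s_0]$, so the loss is bounded and the Bayes risk changes by $o(1)$. The normal model has Fisher information $1+|\bar g|^2$, and the prior has Fisher information $\pi^2/s_0^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk given $X$ below by the reciprocal of their sum. By Jensen's inequality and (S6), the normalized minimax risk is at least

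$$\frac{V_L^2}{1+\mathbb E|\bar g|^2+\pi^2/s_0^2}-o(1). \tag{S7}$$

**Step 3: the information in the layers.** Let $\Phi_P(\beta)=\|S_{f_\beta}\|_2/p$, computed for the set $P$ and the data $X$. Put $\zeta=\max_i\Phi_{\mathcal A}(e_i)$. Note that $\mathbb E|\bar g|^2\le\Phi_{\mathcal A}(\beta^*)$.

Apply Lemma S1 with $f=f_\beta$. Averaging over the two signs of gene $a$ gives

$$\Gamma_a=\varepsilon^2\sum_{i,l}\beta_i\beta_l(\delta\varepsilon)^{-i-l}\sinh H_{il},$$

where, with $u_0=u_{L+1}=0$,

$$H_{il}=\delta^2pc_a\mathbf 1\{i=l=1\}+\delta^2c_a\sum_{b\prec a}u_{i-1}(b)u'_{l-1}(b)+\delta^2\sum_{b\succ a}c_bu_{i+1}(b)u'_{l+1}(b).$$

First replace $\sinh H_{il}$ by $H_{il}$, and write $\beta^+=(\beta_2,\dots,\beta_L,0)$. The three terms contribute to $\Gamma_a$ as follows.

- The first contributes $pc_a\beta_1^2$.
- The second contributes $c_a\sum_{b\prec a}f_{\beta^+}(u(b))f_{\beta^+}(u'(b))$, whose norm is at most $pc_a\Phi_{\{b:\,b\prec a\}}(\beta^+)$.
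- By (S5), the sum in the third has norm at most $C_1\zeta(\delta\varepsilon)^{i+l+2}$. Its contribution therefore has norm at most $C_1\delta^4\zeta$.

These estimates, with (S5) also applied to the second term, show that $\varepsilon^2(\delta\varepsilon)^{-i-l}\|H_{il}\|_2\le C_1(1+\zeta)$. Since $|H_{il}|\le C_1\delta^2$ always, we have $|\sinh H_{il}-H_{il}|\le C_1\delta^4|H_{il}|$. Lemma S1 now gives, uniformly in $P$ and $\beta$,

$$\Phi_P(\beta)\le K\sum_{a\in P}c_a\big\{\beta_1^2+\Phi_{\{b:\,b\prec a\}}(\beta^+)\big\}+C_1\delta^4(1+\zeta)+o(1).$$

After $L$ shifts the vector $\beta$ vanishes. Iterating therefore yields

$$\Phi_{\mathcal A}(\beta)\le K^L\sum_{i=1}^L\beta_i^2w_i+C_1\delta^4(1+\zeta)+o(1).$$

Take $\beta=e_i$ and absorb the term in $\zeta$ into the left side. This shows that $\zeta\le C_1$ for small $\delta$ and large $p$. Taking $\beta=\beta^*$ then gives

$$1+\mathbb E|\bar g|^2\le K^LV_L+C_1\delta^4+o(1).$$

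Insert this in (S7) and let $p\to\infty$. Then let $\delta\to0$, $s_0\to\infty$ and $\varepsilon\to0$. The lower limit of the risk is at least $V_L$, for every $L$. As $L\to\infty$, $V_L$ tends to $\sum_{i\ge0}\kappa^i$ when the order is unknown, and to $e^\kappa$ when it is known. ∎

### S4 Proof of the lower bounds in Theorem 2

Write $F=n\tau^2/\omega^2$ and $m=p-2$, so that $X=\sqrt FA+G$. Fix $\eta\in(0,1/2]$. Let $L=O(\log p)$ be even, and put $\varepsilon=\eta/L$. We will choose $\delta$ so that

$$F\delta^2/(\varepsilon m)\to0. \tag{S8}$$

**The two priors.** Let $x_0=e_k$ and $x_{L+1}=e_j$. For $1\le i\le L$, let $x_i$ have entries $u_i(a)/\sqrt{\varepsilon m}$ on $\mathcal A$ and zeros elsewhere. For $t\in\{0,1\}$, set

$$A=\delta\sqrt{1-\eta}\sum_{0\le i\le L,\ i\ne L/2}x_{i+1}x_i^\top+t\,\delta\sqrt\eta\;x_{L/2+1}x_{L/2}^\top .$$

The $x_i$ have disjoint supports, so $A$ is acyclic. If $t=0$, no path joins $k$ to $j$, and $\psi=0$. By Chernoff's bound, with probability tending to one, $\|A\|_F^2\le4(L+1)\delta^2$ and $\prod_i|x_i|^2\ge1/2$. On this event, when $t=1$,

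$$\psi^2\ge\eta(1-\eta)^L\delta^{2L+2}/4. \tag{S9}$$

**Their divergence.** We can write $X=\sqrt{1-\eta}\,X'+\sqrt\eta\,X''$, where

$$X'=\sqrt F\delta\sum_{i\ne L/2}x_{i+1}x_i^\top+G',\qquad X''=t\sqrt F\delta\,x_{L/2+1}x_{L/2}^\top+G'',$$

and $G',G''$ are independent standard normal matrices. Reveal both matrices, and let $P_t$ be their joint law. Under $P_1$, let $S_i=x_i^\top x_i'$ for two posterior draws, and put $r_i=\|S_i\|_2$. Thus $r_0=r_{L+1}=1$.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(Q\,\|\,Q_0)\le\frac12\mathbb E_Q|\nabla\log(dQ/dQ_0)|^2$ when $Q_0$ is standard normal. Apply it to the law of $X''$ given $X'$. The gradient is the posterior mean of the signal in $X''$, and the law of $X'$ does not depend on $t$. Hence

$$\mathrm{KL}(P_1\|P_0)\le\tfrac12F\delta^2\,\mathbb E[S_{L/2}S_{L/2+1}]\le\tfrac12F\delta^2r_{L/2}\,r_{L/2+1}.$$

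Now apply Lemma S1 with $\mathcal J=\emptyset$ and $f=u_i/\sqrt{\varepsilon m}$. Here

$$\Gamma_a=\frac\varepsilon m\sinh H,\qquad H=\frac{F\delta^2}{\varepsilon m}(S_{i-1}+S_{i+1}),$$

with the overlaps computed after gene $a$ is removed. Each posterior draw has the prior as its marginal law. Outside an event of probability $2Le^{-\varepsilon m/3}$, all layers in both draws therefore have at most $2\varepsilon m$ members. There $H=o(1)$ uniformly, by (S8). On the exceptional event $|H|=o(L)$, so its contribution is smaller than every power of $1/p$. We conclude that, for $1\le i\le L$,

$$r_i\le\gamma(r_{i-1}+r_{i+1})+\frac2{\sqrt{\varepsilon m}},\qquad\gamma=(1+o(1))\frac{F\delta^2}{(1-\eta)m}\to0.$$

Let $\lambda=(1+o(1))\gamma$ be the smaller root of $\lambda=\gamma(1+\lambda^2)$. The sequence $\lambda^i+\lambda^{L+1-i}+4/\sqrt{\varepsilon m}$ satisfies the reverse inequality and exceeds one at both ends. Since $2\gamma<1$, it dominates $r_i$. Consequently

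$$\mathrm{KL}(P_1\|P_0)\le4F\delta^2\lambda^L+16F\delta^2/(\varepsilon m). \tag{S10}$$

Conditioning the priors on the event preceding (S9) changes each $P_t$ by $o(1)$ in total variation. So if (S10) tends to zero and $4(L+1)\delta^2\le\rho^2$, every test of $\psi=0$ against (S9) has worst-case errors summing to at least $1-o(1)$. The minimax squared error is then at least a constant multiple of the right side of (S9).

**Part (a).** Take an even $L\sim(1-\eta)\log p/\log\log p$, and define $\delta$ by

$$F\delta^2\Big\{\frac{\delta^2}{(1-\eta)^2\kappa}\Big\}^L=\frac1L .$$

Then $\delta^2=(\log p)^{-1/(1-\eta)+o(1)}=o(1/L)$, so (S8) and the norm constraint hold. For large $p$ we have $\lambda\le\delta^2/\{(1-\eta)^2\kappa\}$, so (S10) tends to zero. By (S9), $\mathcal R_p(\rho)$ is at least a constant multiple of $\eta\{(1-\eta)^3\kappa\}^L/L$. Taking logarithms and letting $\eta\downarrow0$ gives the claim.

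**Part (b).** Suppose that $n\le p^{1-\alpha}$. Take $\eta=1/2$, a fixed even $L>1/\alpha$, and $\delta=\rho/(2\sqrt{L+1})$. Then (S8) holds and $\lambda=O(p^{-\alpha})$, so (S10) tends to zero. The right side of (S9) is a positive constant $\theta_*^2$. If $\liminf\log n/\log p<1$, the same argument applies along a subsequence. ∎

### S5 Proof of Theorem 3

For $r\in\mathbb R^p$ and $a\ge1$, coordinate $a$ of $M^{-1}(0,r^\top)^\top$ is $[(I-\Theta)r]_a/(\tau_a\sqrt{n_a})$. Coordinate $0$ is $-n_0^{-1/2}\sum_a[(I-\Theta)r]_a/\tau_a$. In particular, $y_j=0$ and $C_{jj}=\sigma_j^2z_j^2$.

Write $\hat M=MW$, where $W=I+E$. The columns of $E$ are independent and centered, and each has covariance $C$. With $R=W^{-1}$,

$$\hat\theta_{jk}-\theta_{jk}=-(Ry)_j/(Rz)_j. \tag{S11}$$

Throughout, $q_0=\operatorname{tr}C\le\bar\kappa<1$.

**Step 1: second moments.** We expand in minors, as Bordenave et al. (2022) do for independent entries. Put $J=\operatorname{adj}W-(\det W)I$, so that $R-I=J/\det W$. Then

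$$\det W=\sum_S\det E_{S,S},\qquad J_{ab}=-\sum_{S\not\ni a,b}\det E_{(a,S),(b,S)}.$$

In each sum, different terms use different sets of columns and are orthogonal. An $r\times r$ determinant with independent centered columns of covariance $C'$ has second moment $r!\det C'$. By Hadamard's inequality this is at most $r!\prod_aC'_{aa}$. The parts of degree $r$ therefore satisfy

$$\mathbb E(\det W)_r^2\le q_0^r,\qquad \mathbb E(x^\top J_rx')^2\le2rq_0^{r-1}(x^\top Cx)|x'|^2 . \tag{S12}$$

For coordinate vectors, the second bound follows directly, without the factor 2. For general vectors, note that second moments depend only on $C$, so we may take $E$ Gaussian. An orthogonal change of basis then puts $x$ on one coordinate axis and $x'$ in the span of two.

**Step 2: Gaussian errors with small $\operatorname{tr}C^2$.** Let the columns of $E_t$, $0\le t\le1$, be independent Brownian motions with covariance $C$. Define

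$$R_t=(I+E_t)^{-1},\quad Q_t=R_tCR_t^\top,\quad q_t=\operatorname{tr}Q_t,\quad h_t=\operatorname{tr}Q_t^2,\quad dN_t=R_t\,dE_t.$$

Then $dN_{ab}\,dN_{cd}=Q_{ac}\mathbf 1\{b=d\}\,dt$, and Itô's formula gives

$$dR=(-dN+Q\,dt)R,\qquad dQ=-dN\,Q-Q\,dN^\top+(qQ+2Q^2)\,dt.$$

Stop all processes if $q$ reaches $2/(1-\bar\kappa)$. The process $\log|\det(I+E_t)|$ has drift $-q/2$ and quadratic variation rate $q$. It therefore stays finite, and $I+E_t$ stays invertible, up to the stopping time.

The drift of $h$ is at most $10qh$, so $\mathbb Eh_t=O(h_0)$. The process $q$ has drift $q^2+2h$ and quadratic variation rate $4\operatorname{tr}Q^3\le4qh$. By the inequalities of Doob and Gronwall,

$$\mathbb E\sup_t\Big|q_t-\frac{q_0}{1-q_0t}\Big|=O(\sqrt{h_0}), \tag{S13}$$

where the supremum runs up to the stopping time. In particular, stopping occurs with probability $O(\sqrt{h_0})$. For $s>0$ it follows that

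$$\mathbb P\big(\big|\log|\det W|\big|>s\big)=O(\sqrt{h_0}+1/s). \tag{S14}$$

The constants depend only on $\bar\kappa$.

Now suppose that $h_0\to0$ and $q_0\to\kappa$. By Itô's formula, $\log|R_ty|^2$ and $\log(Q_t)_{jj}$ both have drift $q$ and quadratic variation rate at most $4\sqrt h$. Hence, uniformly in $t$ and in probability,

$$\frac{|R_ty|^2}{|y|^2}\to\frac1{1-\kappa t},\qquad\frac{(Q_t)_{jj}}{C_{jj}}\to\frac1{1-\kappa t}. \tag{S15}$$

The process $(R_ty)_j$ starts at zero. Its drift has absolute value at most $h^{1/4}Q_{jj}^{1/2}|Ry|$, and its quadratic variation rate is $Q_{jj}|Ry|^2$. After the process is divided by $C_{jj}^{1/2}|y|$, the integrated drift tends to zero. The quadratic variation tends to $\int_0^1(1-\kappa t)^{-2}dt=1/(1-\kappa)$. The central limit theorem for continuous martingales gives

$$\frac{(Ry)_j}{C_{jj}^{1/2}|y|}\xrightarrow{d}N\Big(0,\frac1{1-\kappa}\Big). \tag{S16}$$

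**Step 3: Gaussian errors with arbitrary $C$.** We show that $1/\det W=O_P(1)$. Split the spectrum of $C$ at a level $\epsilon$. This gives $E=E'+UG$, where $G$ is an independent standard normal matrix and $U$ is deterministic with $r\le1/\epsilon$ columns. The column covariance $C'$ of $E'$ satisfies $\operatorname{tr}C'^2\le\epsilon$. We have

$$\det W=\det(I+E')\,\det\{I_r+G(I+E')^{-1}U\}.$$

The first factor is controlled by (S14). For the second, condition on $E'$ and expose the rows of $G$ one at a time. Each ratio of consecutive leading principal minors is conditionally normal with mean one. Such a variable lies in $[-t,t]$ with probability at most $t$, for $t\le1/2$, whatever its variance. Thus

$$\mathbb P(|\det W|<e^{-s}t^{1/\epsilon})=O(\sqrt\epsilon+1/s+t/\epsilon).$$

Choosing $\epsilon$ first, and then $s$ and $t$, proves the claim.

**Step 4: general errors.** We use the invariance argument of Mossel et al. (2010). Collect in one Euclidean vector $\mathbf P$ the three scalars

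$$\det W,\qquad\frac{(Jy)_j}{C_{jj}^{1/2}|y|},\qquad\frac{(Jz)_j}{C_{jj}^{1/2}|z|},$$

and the four blocks

$$\frac{(\operatorname{adj}W)y}{|y|},\qquad\frac{(\operatorname{adj}W)z}{|z|},\qquad\frac{e_j^\top(\operatorname{adj}W)C^{1/2}}{C_{jj}^{1/2}},\qquad(\operatorname{adj}W)C^{1/2}.$$

By (S12), $\mathbf P$ is bounded in $L^2$. Its truncation $\mathbf P_D$ at degree $D$ approximates it in $L^2$ as $D\to\infty$, uniformly in $p$.

The polynomial $\mathbf P_D$ is affine in the error of each cell. Every polynomial $\mathbf Q$ with this property and degree at most $D$ satisfies Bonami's inequality,

$$\mathbb E|\mathbf Q|^4\le(9K_4)^D(\mathbb E|\mathbf Q|^2)^2.$$

To see this, write a scalar polynomial as $V+\Delta$, where $\Delta$ is its part linear in the last error. Then $\mathbb E(V+\Delta)^4\le\mathbb EV^4+8\mathbb EV^2\Delta^2+3\mathbb E\Delta^4$. Assumption 2, Cauchy–Schwarz and induction on the number of cells give the bound. Minkowski's inequality extends it to vectors at each stage.

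Let $\Delta_i$ be the part of $\mathbf P_D$ that is linear in the error of cell $i$. Orthogonality gives $\sum_i\mathbb E|\Delta_i|^2\le D\,\mathbb E|\mathbf P|^2$. By symmetry within groups, $\max_i\mathbb E|\Delta_i|^2=O(D/\min_an_a)$. These second moments are unchanged when errors are replaced by Gaussians with the same covariance.

Make these replacements one cell at a time. For a test function with bounded third derivative, the total change in expectation is at most a constant, depending on $D$, times $\sum_i(\mathbb E|\Delta_i|^2)^{3/2}$. This tends to zero.

Apply this to smooth, compactly supported functions of the three scalars and the four squared block norms. Their first three derivatives with respect to $\mathbf P$ are bounded independently of dimension. Letting $D\to\infty$ shows that these seven variables have the same subsequential limit laws as in the Gaussian case.

By Step 3, no limit law of $\det W$ has an atom at zero. We may therefore divide by $\det W$. For general errors this gives

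$$(Ry)_j=O_P(C_{jj}^{1/2}|y|),\qquad (Rz)_j=z_j\{1+O_P(\sigma_j|z|)\},\qquad|Rz|=O_P(|z|). \tag{S17}$$

Under the conditions of part (b), it also gives (S16), the limits (S15) at $t=1$, and $\operatorname{tr}(RCR^\top)\to\kappa/(1-\kappa)$ in probability.

**Step 5: conclusion.** Equations (S11) and (S17) prove part (a). Together with (S16), they prove the first limit in part (b).

The plug-in vectors are $\hat z=Rz$ and $\hat y=Ry+(\hat\theta_{jk}-\theta_{jk})Rz$. The last term has norm $O_P(\sigma_j|z||y|)=o_P(|y|)$.

Given $\hat M$, each $\hat C_{aa}$ is the sample variance of a linear form in the held-out cells, with mean $(RCR^\top)_{aa}$. By Assumption 2 its relative $L^2$ error tends to zero, uniformly in $a$. It follows that $\hat v/v\to(1-\kappa)^{-2}$ and $1+\operatorname{tr}\hat C\to(1-\kappa)^{-1}$ in probability. Slutsky's lemma gives the studentized limit. ∎
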